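# THE NUMBER OF EFFICIENT TRADE-OFFS AMONG TOTAL COST, BOTTLENECK TIME AND BOTTLENECK SHIPMENT IN TRANSPORTATION PROBLEMS WITH A FIXED NUMBER OF WAREHOUSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A transportation problem with $m$ warehouses and $n$ markets is studied under three objectives: total cost $TC$, bottleneck time $BT$, and bottleneck shipment $SB$. Srinivasan and Thompson gave a parametric algorithm that finds, with probability one, the efficient $(TC,BT)$ pairs and the efficient $(TC,SB)$ curve belonging to each. For fixed $m$, counting cycles shows that these curves have $O(n^m)$ corners altogether. We prove the bound $O(n^{m/2+5})$ for fixed $m$ and arbitrary real data, including tied times. For distinct times we prove the bound $O(n^{\lfloor m/2\rfloor+1})$ and construct problems that attain it. The worst-case exponent is therefore $m/2+O(1)$. A deterministic form of the parametric algorithm stays within these numbers of pivots, even on degenerate problems, and needs $O(\log n)$ operations per pivot.

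## 1. INTRODUCTION

Let $I=\{1,\dots,m\}$, $m\ge2$, index warehouses with availabilities $a_i\ge0$. Let $J=\{1,\dots,n\}$ index markets with requirements $b_j>0$, where $\sum a_i=\sum b_j$. A *solution* is a nonnegative matrix $X=\{x_{ij}\}$ with

$$\sum_{j}x_{ij}=a_i\quad(i\in I),\qquad \sum_i x_{ij}=b_j\quad(j\in J).\tag{1}$$

Each cell $(i,j)$ has a unit cost $c_{ij}$ and a time $t_{ij}$. The objectives to be minimized are

$$TC=\sum_{i,j}c_{ij}x_{ij},\qquad BT=\max_{x_{ij}>0}t_{ij},\qquad SB=\sum_{t_{ij}=BT}x_{ij}.\tag{2}$$

The main theorem of Srinivasan and Thompson [14, Theorem 9] states that their Algorithm 6 finds, with probability one, every efficient pair $(TC,BT)$ and, for each such $BT$, every efficient pair $(TC,SB)$. The latter pairs form a polygonal curve, which is reported through its corners. Let $N$ be the total number of these corners. The theorem gives no bound in terms of $m$ and $n$ on either $N$ or the work.

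Further algorithms for these trade-offs appear in [6, 12, 13]. Each curve can also be computed deterministically, in polynomial time per corner, by methods for bicriteria flows (Aneja and Nair [1]; Raith and Sedeño-Noda [9]). What remains is to know how large $N$ can be.

Bicriteria flow problems can have exponentially many corners (Ruhe [11], using the networks of Zadeh [17]). When there are few warehouses and many markets, counting the cycles of the tableau gives $N=O(n^m)$. Cycle counts are used in a similar way for monotone paths in [2]. We know of no smaller exponent in the literature. For the related problem of planar sections of zonotopes, the corresponding naive count is sharp [10].

The present paper shows that here the true exponent is about half as large. Throughout, **$m$ is fixed, and constants in $O$ and $\Theta$ depend on $m$**. Operations on real numbers have unit cost. The results are as follows.

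(A) For arbitrary data, $N=O(n^{m/2+5})$ (Theorem 4).

(B) If the $t_{ij}$ are distinct, the largest possible $N$ is $\Theta(n^{\lfloor m/2\rfloor+1})$ (Theorems 2 and 3).

(C) A deterministic algorithm finds all the efficient pairs and corners. Its number of pivots obeys the upper bounds in (A) and (B), and its running time obeys them up to a factor $O(\log n)$.

The exponent in (B) is exact, and is below $m$ for $m\ge3$. The exponent in (A) is below $m$ for $m\ge11$ and is within $9/2$ of the truth for every $m$. We do not determine the exact exponent when times are tied.

Result (A) is the principal one. With distinct times only one cost changes at a time, and the dual variables move monotonically. With ties many costs change together, and that monotonicity is lost.

Section 2 contains the definitions and Section 3 the algorithm. Section 4 treats distinct times, and Section 5 treats arbitrary times.

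## 2. PRELIMINARY DEFINITIONS AND RESULTS

We use the standard terminology of the transportation simplex method [4].

DEFINITION 1: A *level* is a value $\tau$ taken by the $t_{ij}$. Let $P_\tau$ be the set of solutions with $BT\le\tau$, and put $SB_\tau=\sum_{t_{ij}=\tau}x_{ij}$. If $P_\tau\neq\emptyset$, its image under $(TC,SB_\tau)$ is a convex polygon. The nondominated vertices of this polygon are the *corners* of the level. The level is *efficient* if its cheapest corner has $SB_\tau>0$. The number $N$ counts the corners of all efficient levels.

REMARK 1: A level $\tau$ is efficient exactly when every solution with $BT<\tau$ costs more than the cheapest solution in $P_\tau$. Thus the cheapest corners of the efficient levels give all efficient pairs $(TC,BT)$. The segments joining consecutive corners give the efficient pairs $(TC,SB)$. As in [14], an endpoint with $SB_\tau=0$ is listed with its curve.

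A *cycle* is a matrix with alternating entries $\pm1$ on a simple cycle of cells and zeros elsewhere. It has at most $m$ entries of each sign. The difference of two solutions is a positive combination of cycles that agree with it in sign. We call this a *conformal decomposition*.

DEFINITION 2: A *sweep* is the family of problems with constraints (1) and costs $c'_{ij}+\delta\gamma_{ij}$, $\delta\in\mathbb R$, where $\gamma_{ij}\in\{0,1\}$. It is *generic* if

(i) every basic solution is nondegenerate, and

(ii) no cycle has cost zero for all $\delta$, and no two cycles with different cell sets have cost zero at the same $\delta$.

REMARK 2: In a generic sweep the optimal solution is unique except at finitely many *pivot times*. At a pivot time the optimal face is an edge, by (ii). One pivot then replaces the *old basis* by a new one and strictly lowers $\sum\gamma_{ij}x_{ij}$. By (i), the optimal dual variables, normalized by $u_1=0$, are unique. They are continuous and piecewise linear in $\delta$. We write $r_{ij}(\delta)=c'_{ij}+\delta\gamma_{ij}-u_i-v_j\ge0$.

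DEFINITION 3: A *link* $(i,k,j)$, $i\ne k$, represents shifting part of market $j$ from warehouse $i$ to warehouse $k$. Its cells are $(i,j)$ and $(k,j)$, and its *drop* is $g=\gamma_{ij}-\gamma_{kj}$. Its *arc* is the triple $(i,k,g)$, with tail $i$ and head $k$, and $j$ is called a *label* of that arc. The reverse arc is $(k,i,-g)$. To the link we attach the function

$$\varphi(\delta)=r_{kj}-r_{ij}=c'_{kj}-c'_{ij}-g\delta+u_i(\delta)-u_k(\delta).\tag{3}$$

REMARK 3: There are fewer than $m^2n$ links and only $O(1)$ arcs. We shall use three facts.

(i) Along a closed walk of links with total drop $G$, the sum of the $\varphi$ is affine with slope $-G$, because the $u_i$ cancel.

(ii) Every $\varphi$ has slopes of absolute value at most $m$. Indeed, a basis joins any two warehouses by at most $m-1$ links on which $\varphi$ vanishes.

(iii) The cycle of a pivot is a closed walk of at most $m$ links. All of them have $\varphi=0$ at the pivot time, and their total drop is at least 1.

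## 3. DETERMINATION OF THE EFFICIENT PAIRS

Algorithm 1 follows [14] in raising the costs of the bottleneck cells. Perturbation was avoided in [14] because an infinitesimal shipment can change $BT$. We use finite penalties and read all objective values from the unperturbed data. The starting procedure is in the spirit of [15]. Put

$$C=\max|c_{ij}|,\qquad D=2mC+1,\qquad M=(m+1)D.$$

The *sweep of level* $\tau$ has costs

$$c_{ij}+M\ \text{ if }t_{ij}>\tau,\qquad c_{ij}+\delta\ \text{ if }t_{ij}=\tau,\qquad c_{ij}\ \text{ otherwise}.\tag{4}$$

ALGORITHM 1: For obtaining all efficient levels and their corners.

Step (1) With positive infinitesimals $\epsilon$ and $\eta$, add $\epsilon$ to each $a_i$, add $m\epsilon$ to $b_n$, and add $\eta^{(i-1)n+j}$ to $c_{ij}$.

Step (2) Take the northwest corner basis, and make it optimal by adding $M$ to each nonbasic cost. Lower these surcharges to zero one cell at a time, pivoting to preserve optimality. Let $\tau$ be the largest level.

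Step (3) Raise $\delta$ in (4) from 0 to $D$, pivoting to preserve optimality. For every basis held, record $(TC,SB_\tau)$ evaluated with the original data.

Step (4) The corners of level $\tau$ are the nondominated vertices of the convex hull of the recorded pairs. Report them if the level is efficient. If the last recorded $SB_\tau$ is positive, stop.

Step (5) Raise $\delta$ from $D$ to $M$, pivoting as before. Replace $\tau$ by the next smaller level and go to step (3).

JUSTIFICATION: A degenerate basic solution requires sets $I'\subseteq I$ and $J'\subseteq J$ with equal totals, other than $(\emptyset,\emptyset)$ and $(I,J)$. Comparing coefficients of $\epsilon$ forces $I'=\emptyset$ or $I'=I$, and $b_j>0$ excludes both. Cycles with different cell sets involve different sets of powers of $\eta$. Hence every sweep used is generic, and $0,D,M$ are never pivot times. The run is the same as for sufficiently small real $\epsilon,\eta>0$. The costs at the end of step (5) are those with which the next level begins.

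THEOREM 1: Algorithm 1 is correct. If it makes $P$ pivots, then $N\le P+mn$, and it can be carried out in $O((n+P)\log n)$ operations. Moreover $P=O(n^m)$.

PROOF: Suppose $P_\tau\ne\emptyset$, and consider (4) with unperturbed data and $0\le\delta\le D$. If $X\notin P_\tau$, decompose $Y-X$ conformally for some $Y\in P_\tau$. One of the cycles decreases a cell with $t_{ij}>\tau$ and increases no such cell. Its cost is at most $-M+mD+2mC<0$. Thus every optimal solution lies in $P_\tau$.

At $\delta=D$, a cycle within $P_\tau$ that lowers $SB_\tau$ has cost at most $-D+2mC<0$. So the optimal solutions at $D$ minimize $SB_\tau$ over $P_\tau$. The algorithm therefore stops exactly when no smaller level is feasible.

It also follows that every corner is the unique minimizer of $TC+\delta SB_\tau$ on the polygon for some $\delta\in(0,D]$. The basis held at that $\delta$ remains optimal when $\epsilon=\eta=0$, so the corner is recorded. Likewise every recorded pair comes from $P_\tau$. This proves correctness and $N\le P+mn$.

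For the implementation we use the familiar device of heaps indexed by pairs of warehouses (compare [16]). At most $m-1$ markets have more than one basic cell. For the remaining markets, keep the total requirement served by each warehouse and their contributions to $TC$ and $SB_\tau$. The $u_i$, the other shipments and both objectives are then found in $O(1)$ operations.

For each arc $(i,k,g)$, keep its labels $j$ with $(i,j)$ basic in a heap keyed by $c'_{kj}-c'_{ij}$. By (3), only the heap minima are candidates for the next entering cell. A pivot changes $O(1)$ heap entries, and all changes of sweep together change $O(n)$ entries. Every number involves $O(1)$ powers of $\epsilon$ or $\eta$. The hull computations in step (4) also fit within the stated time.

Finally, there are $O(n^m)$ cycles. Each supplies at most one pivot per sweep, and only in the $O(1)$ sweeps that vary the cost of one of its cells. Q.E.D.

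## 4. THE NUMBER OF CORNERS WHEN THE TIMES ARE DISTINCT

Put $\mu=\lfloor m/2\rfloor$. The upper bound comes from cutting a path at its middle, as Gusfield [8] did for parametric shortest paths.

THEOREM 2: A generic sweep with exactly one $\gamma_{pq}=1$ has $O(n^\mu)$ pivots. Consequently step (2) always takes $O(n^{\mu+1})$ pivots, and so does all of Algorithm 1 when the times are distinct.

PROOF: Put $\alpha_i=u_p-u_i$. A basic path from warehouse $p$ to warehouse $i$ can use $(p,q)$ only as its first cell. Hence $\alpha_i$ has slope 0 or 1, and both $\alpha_i$ and $\delta-\alpha_i$ are nondecreasing.

A pivot cycle consists of a link $(p,k,q)$ of drop 1, followed by $L\le m-1$ links of drop 0 leading from $k$ back to $p$. Assign the pivot to the warehouse $i$ reached after $\lfloor L/2\rfloor$ of those $L$ links. By (3), at the pivot time,

- $\delta-\alpha_i$ is determined by $k$ and the first $\lfloor L/2\rfloor$ links, and
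- $\alpha_i$ is determined by the last $\lceil L/2\rceil\le\mu$ links.

So each of the two quantities takes $O(n^\mu)$ values at the pivots assigned to $i$. Between successive such pivots neither decreases, and their sum increases. There are therefore $O(n^\mu)$ such pivots. Q.E.D.

The lower bound uses the two-node doubling step that goes back to Zadeh [17] and is used in [3, 5]. We repeat its arcs so that each step multiplies the number of pieces by a large factor. We then traverse the resulting network once per level.

THEOREM 3: For $n\ge2m+1$ there is an $m\times n$ problem with distinct times and

$$N\ge\left\lfloor \frac{n}{2m+1}\right\rfloor^{\mu+1}.$$

PROOF: Let $K=\lfloor n/(2m+1)\rfloor$. For each $l\le\mu$ we construct a network with $2l$ nodes, at most $4lK$ directed edges, a source $s$ and a sink $d$. The least cost $F(x)$ of sending $x$ units will be finite exactly on an interval $[0,U]$ and will have at least $K^l$ linear pieces.

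For $l=1$ take $K$ edges from $s$ to $d$, with capacity 1 and costs $1,\dots,K$.

Given such a network, choose $\Lambda$ greater than the absolute value of every slope of $F$. Add a new source $s^*$ and a new sink $d^*$. For $h=0,\dots,2K-1$ add two edges, each of capacity $U$ and cost $h\Lambda$:

$$s^*\to s,\ \ d\to d^*\quad(h\text{ even});\qquad s^*\to d,\ \ s\to d^*\quad(h\text{ odd}).$$

Averaging the flows on the two edges of index $h$, simultaneously for all $h$, preserves feasibility, value and cost. So the new cost function is

$$F^*(x)=\min\Big\{\sum_h2h\Lambda z_h+F\Big(\sum_h(-1)^hz_h\Big):\ 0\le z_h\le U,\ \sum_hz_h=x\Big\}.$$

Filling $z_0,z_1,\dots$ in order keeps the argument of $F$ in $[0,U]$. Any other choice transfers some amount $\Delta$ to larger indices. This raises the first term by at least $2\Lambda\Delta$ and lowers the second by less. Filling in order is therefore optimal.

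On $[hU,(h+1)U]$ the slopes of $F^*$ are $2h\Lambda+(-1)^h\kappa$, where $\kappa$ runs over the slopes of $F$. These are all different, so the number of pieces is multiplied by $2K$.

Now take $l=\mu$, with its $F$, $U$ and a corresponding $\Lambda$. Add $K$ *driver* edges, numbered $1,\dots,K$, each of capacity $U$ and cost $\Lambda$. The odd drivers run from $d$ to $s$ and the even drivers from $s$ to $d$. The least cost of a circulation with driver flows $y_1,\dots,y_K$ is

$$\Lambda\sum_hy_h+F(y_1-y_2+y_3-\cdots).\tag{5}$$

Make each node a warehouse whose availability is the total capacity of the edges leaving it. Make each edge a market whose requirement is its capacity. This market has two *permitted* cells: one at the tail of the edge with cost 0, and one at its head with the cost of the edge. Solutions on permitted cells correspond to circulations, the flow on an edge being the shipment in its head cell.

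Add one warehouse if $m$ is odd. There are at most $(4\mu+1)K\le n$ markets so far. Complete them to $n$ by unit markets, each permitted only at warehouse $m$, and increase $a_m$ accordingly. All costs not yet specified are zero.

Give the tail cell of driver $h$ the time $K+1-h$. Give the other permitted cells distinct times in $(0,1)$, and the remaining cells distinct times above $K$.

At level $\tau=K+1-h$ we have $y_1=\dots=y_{h-1}=U$ and $SB_\tau=U-y_h$. For a given $y_h$, setting the later drivers to zero is feasible, and it minimizes (5) by the choice of $\Lambda$. Up to a constant, the least cost is then $\Lambda y_h+F(y_h)$ for odd $h$ and $\Lambda y_h+F(U-y_h)$ for even $h$. This function is strictly increasing and has at least $K^\mu$ pieces. Hence each of these $K$ levels is efficient and has more than $K^\mu$ corners. Q.E.D.

EXAMPLE: For $m=2$, $K=2$, $\Lambda=3$, and without padding, the construction gives $a=(4,2)$, $b=(1,1,2,2)$, and cost rows $(0,0,3,0)$ and $(1,2,0,3)$. The two largest times are $t_{23}=2$ and $t_{14}=1$. Level 2 has corners $(0,2),(4,1),(9,0)$, as the two small markets pass to warehouse 2. Level 1 has corners $(9,2),(10,1),(12,0)$, as they pass back.

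## 5. THE NUMBER OF CORNERS FOR ARBITRARY TIMES

A basis connects the warehouses by $m-1$ links, whose labels can be chosen in about $n^{m-1}$ ways. We shall show that only about the square root of this number matters. The pivots are divided into windows. Within a window, each of two disjoint sets of labels nearly identifies the pivot (Lemma 3). A separate count controls the sum over the windows (Lemma 4).

DEFINITION 4: For each pivot choose $m-1$ links that form a spanning tree on $I$ and have all their cells in the old basis. The *entering link* is the link of the pivot cycle that contains the entering cell. The *shape* of the pivot is the pair $(T,e)$, where $T$ is the tree of arcs of the chosen links and $e$ is the arc of the entering link. An edge of $T$ stands for an arc together with its reverse.

There are $O(1)$ shapes. **Fix one shape**, for all levels at once. Each pivot of this shape gives a label to each edge of $T$.

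By (3), the slope $\pi_i$ of $u_i$ under the old basis depends only on $T$. Define the *gain* of an arc $(i,k,g)$ to be

$$h=g-\pi_i+\pi_k.$$

Under the old basis, every link on this arc has a function $\varphi$ of slope $-h$. Call an arc *flat* if $h=0$ and *positive* if $h>0$. The arcs of $T$ are flat, and $e$ is positive. On a closed walk the total gain equals the total drop.

DEFINITION 5: A *window* $W$ is a consecutive run in the sequence of pivots of the fixed shape in one sweep. Its *span* is the closed interval from its first to its last pivot time. A cell is *active* if $r_{ij}=0$ somewhere in the span. An arc is *active* if one of its links has both cells active. For an edge $f$ of $T$, let $n_f(W)$ be the number of different labels it receives in $W$, and put

$$\nu(W)=\prod_{f\in T}n_f(W)^{1/2}.$$

The window is *rich* if there are four closed walks of active arcs, not necessarily different, such that

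(i) each has nonzero total gain;

(ii) together they traverse every edge of $T$ at most twice;

(iii) together they make at most six steps on arcs outside $T$.

Otherwise the window is *plain*.

The arc $e$, the arcs of $T$, and the reverse of any active arc are active. For a set $\mathcal C$ of positive arcs, its *count* at a pivot is the number of links on arcs of $\mathcal C$ that have $\varphi<0$ at the pivot time. A count takes $O(n)$ values.

We now compare two pivots of $W$, at times $\delta<\delta'$. Let $X,X'$ be the solutions of their old bases. Choose $\theta\in(\delta,\delta')$ so that $[\theta,\delta')$ contains no pivot time of any shape, and put

$$w_i=\frac{u_i(\theta)-u_i(\delta)}{\theta-\delta}-\pi_i .$$

For a link from $i$ to $k$ on an arc of gain $h$, equation (3) gives

$$\varphi(\theta)-\varphi(\delta)=(\theta-\delta)(w_i-w_k-h).\tag{6}$$

Call the arc *falling* if $w_i\le w_k+h$.

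Decompose $X'-X$ conformally. Each cycle is a closed walk of links $(i,k,j)$ with $x'_{ij}<x_{ij}$ and $x'_{kj}>x_{kj}$. Call the arcs of these links *moves*.

LEMMA 1:

(a) There is a move. Every move is active and falling, and lies on a closed walk of moves with positive total gain.

(b) If an edge $\{i,k\}$ of $T$ has the same label at both pivots, then $w_i=w_k$.

(c) If an edge $\{i,k\}$ of $T$ has $w_i\ne w_k$, then both $i$ and $k$ are ends of moves.

(d) Let $\mathcal C$ be a set of positive, falling arcs that contains a move or contains $e$. Then its count is larger at the second pivot than at the first.

PROOF: (a) By Remark 2, $X\ne X'$. A link of the decomposition has $x_{ij}>0$ and $x'_{kj}>0$. Hence $r_{ij}(\delta)=r_{kj}(\theta)=0$, and

$$\varphi(\delta)\ge0\ge\varphi(\theta).\tag{7}$$

So its arc is active and falling. Its cycle has nonnegative cost at $\delta$. The cost is negative at $\theta$, since $X'$ is the unique optimum there. By Remark 3(i) the total gain is positive.

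(b) For the common label, $\varphi(\delta)=\varphi(\theta)=0$. Apply (6) with $h=0$.

(c) Say $w_i<w_k$, and orient the edge from $i$ to $k$. For its first label $j$, (6) gives $\varphi(\theta)<0$. Thus $r_{ij}(\theta)>0$ and $x'_{ij}=0<x_{ij}$. For its second label $j'$, (6) gives $\varphi(\delta)>0$. Thus $r_{kj'}(\delta)>0$ and $x_{kj'}=0<x'_{kj'}$. So rows $i$ and $k$ both meet the decomposition.

(d) Every link on an arc of $\mathcal C$ has $\varphi(\delta')<\varphi(\theta)\le\varphi(\delta)$. A link counted at $\delta$ is therefore counted at $\delta'$. At least one of these links satisfies (7), namely a link of the decomposition or the entering link of the first pivot. That link is counted at $\delta'$ but not at $\delta$. Q.E.D.

REMARK 4: Lemma 1 and the definition of richness remain valid if we exchange the head and tail of every arc, keep its gain, and replace $w$ by $-w$. Every deduction from them thus has a *mirror form*.

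LEMMA 2: Divide the active positive arcs into classes, each of constant gain. There is a positive move whose head minimizes $w$ over $I$. If $w$ is constant on the tails of its class, the count of that class increases.

PROOF: Let $Q$ be the set on which $w$ is least. Some closed walk of moves with positive gain meets $Q$. This follows from Lemma 1(a) if $Q=I$, and from (c) and (a) otherwise.

Follow this walk backwards from $Q$. A move from $i$ to $k\in Q$ has $h\ge w_i-w_k\ge0$, and if it is flat then $i\in Q$. The walk is not entirely flat, so we reach a positive move from some $i$ to some $k\in Q$.

Under the hypothesis on the tails, any arc from $i'$ to $k'$ in the same class satisfies

$$w_{i'}=w_i\le w_k+h\le w_{k'}+h .$$

Now apply Lemma 1(d). Q.E.D.

LEMMA 3: A plain window $W$ contains $O(n^3\nu(W))$ pivots.

PROOF: Call a set $E$ of edges of $T$ *determining* if at most three counts, together with the labels on $E$, distinguish all pivots of $W$. In that case $|W|=O(n^3\prod_{f\in E}n_f)$.

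We shall find a partition $I=A\cup B$ such that the set $E_A$ of edges inside $A$ and the set $E_B$ of edges inside $B$ are both determining. The geometric mean of the two resulting bounds proves the lemma. By Lemma 1(b), when two pivots have equal labels on $E$, the vector $w$ is constant on each component of $(I,E)$.

An arc and the path of $T$ between its ends form its *fundamental walk*. The tree paths of any two active nonflat arcs share an edge. Otherwise their fundamental walks, each taken twice, would make $W$ rich.

Such a family of paths has one of two forms (Golumbic and Jamison [7]). To see this, note that pairwise intersecting subtrees have a common node $o$. Each path uses one or two edges at $o$, and these edge sets intersect pairwise. Hence either they have a common member, or they are the three pairs drawn from three edges.

**Case 1: all the paths contain one edge $f_0$.** Let $A,B$ be the components of $T-f_0$. Every active nonflat arc joins $A$ and $B$.

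We claim that the active arcs from $A$ to $B$ have at most two different nonzero gains. Otherwise, including $f_0$, there are four arcs from $A$ to $B$ with different gains. Any two of them, joined by a tree path in $A$ and a tree path in $B$, give a closed walk of nonzero gain.

Four points of a tree can be paired by edge-disjoint paths: take a pairing of least total length. Choose such a pairing for the four ends in $A$, and another for the four ends in $B$. The two pairings give four closed walks. The first pairing uses any edge inside $A$ at most once. The second uses it at most twice, and with the same parity. So the total is at most two, and the same holds inside $B$. Each of the four arcs is used twice, and one of them belongs to $T$. Thus $W$ would be rich, which proves the claim.

The active positive arcs therefore form at most two classes according to direction and gain. Take two pivots with equal labels on $E_A$, so that $w$ is constant on $A$.

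- If $w$ is somewhere smaller than on $A$, the move of Lemma 2 has its head in $B$. All tails of its class then lie in $A$, so a count increases.
- If $w$ is somewhere larger than on $A$, the mirror form applies.
- If $w$ is constant on $I$, all positive arcs are falling, and the count of the class of $e$ increases.

So $E_A$ is determining. The same argument applies to $E_B$.

**Case 2: three edges at $o$.** There are three components $L_1,L_2,L_3$ of $T-o$ such that every active nonflat arc joins two of them, and all three pairs occur.

Take any active nonflat arcs from $L_1$ to $L_2$, from $L_2$ to $L_3$, and from $L_3$ to $L_1$. Consider their three fundamental walks, and the closed walk that joins the three arcs by tree paths. In each branch at $o$, these walks use the three paths among $o$ and two other points. So they use each edge at most twice. They make six steps outside $T$. Since $W$ is plain, the three gains sum to zero.

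Varying one arc at a time shows that each of these gains depends only on the pair of components. After renumbering, there are therefore numbers $\sigma_1<\sigma_2<\sigma_3$ such that every active nonflat arc from $L_p$ to $L_q$ has gain $\sigma_q-\sigma_p$. The active positive arcs form three classes $\mathcal C_{12},\mathcal C_{13},\mathcal C_{23}$. Passing to the mirror form if necessary, we may assume

$$e\in\mathcal C_{13}\cup\mathcal C_{23}.\tag{8}$$

Root $T$ at $o$. Let $z\in L_2$ be the lowest common ancestor of the tails of $\mathcal C_{23}$, and let $R$ consist of $z$ and its descendants. Put

$$A=L_1\cup R,\qquad B=I-A .$$

The sets $L_1$, $R$ and $B$ are each connected in $T$.

The tails of $\mathcal C_{12}$ and $\mathcal C_{13}$ lie in $L_1$, and those of $\mathcal C_{23}$ lie in $R$. By Lemma 2, $E_A$ is determining.

If no arc of $\mathcal C_{12}$ has its head in $R$, then the heads of all three classes lie in $B$. The mirror form of Lemma 2 shows that $E_B$ is determining. So assume from now on that some $f_1\in\mathcal C_{12}$ has head $p_1\in R$.

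*No active flat arc joins $L_1$ and $R$.* Suppose $f$ is such an arc, with end $p\in R$. By the definition of $z$, there is an arc $f_2\in\mathcal C_{23}$ with a tail $p_2$ such that the lowest common ancestor of $p_1$ and $p_2$ is $z$. Consider four closed walks:

- the fundamental walk of $f_1$;
- the fundamental walk of $f_2$;
- the walk along $f_1$, through $T$ to $p$, along $f$ to $L_1$, and back through $T$;
- the walk along $f$ to $p$, through $T$ to $p_2$, along $f_2$, and back through $T$.

Their gains are $\sigma_2-\sigma_1$ or $\sigma_3-\sigma_2$, and they make six steps outside $T$. In the branch of $L_1$ they use the three paths among three points. In the branch of $L_3$ they use one path twice.

In the branch of $L_2$ they use the four paths of the closed tour $o,p_1,p,p_2,o$. An edge is used an even number of times by this tour. It is used four times only if it separates $\{p_1,p_2\}$ from $\{o,p\}$. But an edge above both $p_1$ and $p_2$ is above $z$, and hence above $p$. So every edge is used at most twice, and $W$ is rich. This contradiction proves the assertion.

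Now take two pivots with equal labels on $E_B$. Subtract a constant from $w$ so that $w=0$ on $B$. Write $\sigma(i)=\sigma_1$ on $L_1$ and $\sigma(i)=\sigma_2$ on $R$, and put

$$Q=\{i\in A:\ w_i+\sigma(i)>\sigma_3\}.$$

By the assertion, every active arc from $i\in A$ to $k\in A$ has gain $\sigma(k)-\sigma(i)$. Hence $w+\sigma$ does not decrease along a move inside $A$, and every closed walk of moves inside $A$ has gain zero. A move from $i\in A$ to $B$ satisfies $w_i\le h\le\sigma_3-\sigma(i)$. It follows that no move leaves $Q$.

Suppose $Q\ne\emptyset$. Let $i\in Q$ be nearest to $o$, and let $k$ be its parent. If $k\in A$, then $\sigma(k)=\sigma(i)$ and $k\notin Q$, so $w_k<w_i$. If $k\in B$, then $w_k=0<w_i$. By Lemma 1(c) and (a), $i$ lies on a closed walk of moves with positive gain. That walk cannot leave $Q$, so its gain is zero, a contradiction.

Thus $Q=\emptyset$. The arcs of $\mathcal C_{13}\cup\mathcal C_{23}$ run from $A$ to $B$ with gain $\sigma_3-\sigma(i)$, so all of them are falling. By (8) and Lemma 1(d), their count increases. Hence $E_B$ is determining. Q.E.D.

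LEMMA 4: Let $\mathcal W$ be a family of rich windows from the sweeps (4), each containing at least two pivots. Suppose that spans in the same sweep have disjoint interiors. Then

$$\sum_{W\in\mathcal W}\nu(W)=O(n^{m/2+2}).$$

PROOF: Put $\ell=2m+4$. Let $\mathcal Z$ be the set of closed walks of arcs that have nonzero gain and at most $\ell$ steps. It has $O(1)$ members and contains all the walks of Definition 5.

A *labelling* of $Z\in\mathcal Z$ assigns a market to each step, so there are $n^{|Z|}$ labellings. A labelling *fits* $W$ if, in the sweep of $W$, each assigned market is a label of its arc and the resulting $\varphi$ has a zero in the span. Different steps may have their zeros at different times.

*Each labelling fits $O(n)$ windows of $\mathcal W$.* Some step has drop $\pm1$. That step and its market specify a cell with $\gamma_{ij}=1$, and so specify the level. We may therefore work in one sweep.

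By Remark 3(i), the sum of the functions $\varphi$ along the walk is $G(\delta^*-\delta)$, for some real $\delta^*$ and some integer $G\ne0$. Let a window that the labelling fits have a span of length $\lambda>0$. Let $\rho>0$ be the distance from $\delta^*$ to the farther end of that span. By Remark 3(ii), each $|\varphi|$ on the walk is at most $m\lambda$ throughout the span. Therefore

$$\rho\le\ell m\lambda .\tag{9}$$

The farther end is a pivot time. By Remark 3, the functions $\varphi$ on that pivot's cycle vanish there, and at $\delta^*$ their sum has absolute value at least $\rho$. (Recall that a sweep is defined for every real $\delta$.) One link of the cycle therefore satisfies

$$\rho/m\le|\varphi(\delta^*)|\le m\rho .$$

Charge the window to this link.

Consider a link with $|\varphi(\delta^*)|=\beta>0$. The spans charged to it lie in $[\delta^*-m\beta,\delta^*+m\beta]$. By (9), each has length at least $\beta/(\ell m^2)$. Their interiors are disjoint, so there are at most $2\ell m^3$ of them. There are $O(n)$ links, and the assertion follows.

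Let $q(Z,W)$ be the fraction of the labellings of $Z$ that fit $W$. We have shown that

$$\sum_{Z\in\mathcal Z}\sum_{W\in\mathcal W}q(Z,W)=O(n).\tag{10}$$

Now let $Z_1,\dots,Z_4$ show that $W$ is rich. A step on an edge $f$ of $T$ has at least $n_f(W)$ suitable labels. A step on any other active arc has at least one. Indeed, for a link with both cells active, $\varphi$ is somewhere nonnegative and somewhere nonpositive in the span, and so has a zero. Since $n_f\le n$, conditions (ii) and (iii) of Definition 5 give

$$\prod_{s=1}^4q(Z_s,W)\ \ge\ n^{-6}\prod_{f\in T}\Big(\frac{n_f(W)}n\Big)^2=n^{-2m-4}\,\nu(W)^4 .$$

Hence $\nu(W)\le n^{m/2+1}\max_sq(Z_s,W)$. Summing over $W$ and using (10) completes the proof. Q.E.D.

THEOREM 4: For fixed $m$ and arbitrary real data, $N=O(n^{m/2+5})$. Algorithm 1 determines all efficient pairs $(TC,BT)$, and all corners of the corresponding efficient $(TC,SB)$ curves, in $O(n^{m/2+5})$ pivots and $O(n^{m/2+5}\log n)$ operations.

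PROOF: By Theorems 1 and 2, it suffices to count the pivots of one shape in the sweeps (4). In each sweep divide these pivots, from left to right, into windows. Make each window as long as possible subject to being plain or consisting of a single pivot. Every resulting window has $O(n^3\nu(W))$ pivots, by Lemma 3 or trivially.

At most $mn$ windows are last in their sweeps, and each has $\nu(W)\le n^{(m-1)/2}$. Together they contain $O(n^{m/2+7/2})$ pivots.

Extend every other window by the next pivot of the shape. The extended window is rich, has at least two pivots, and has no smaller $\nu$. The extended spans in a sweep have disjoint interiors. By Lemma 4, these windows contain $O(n^3\cdot n^{m/2+2})$ pivots. Q.E.D.

The same proof applies to the bicriteria transportation problem of [1] when one criterion has bounded integer coefficients.

COROLLARY: Fix $m$ and a positive integer $\Gamma$. Let the $c_{ij}$ be real and the $\gamma_{ij}$ be integers with $|\gamma_{ij}|\le\Gamma$. Then the image of the set of solutions under $(\sum c_{ij}x_{ij},\sum\gamma_{ij}x_{ij})$ has $O(n^{m/2+5})$ nondominated vertices, with a constant depending on $m$ and $\Gamma$.

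PROOF: Perturb as in step (1) and consider the single sweep with costs $c_{ij}+\delta\gamma_{ij}$. As in Theorem 1, every nondominated vertex is represented by a basis of this sweep. There are still $O(1)$ arcs and shapes, and the slope bound in Remark 3(ii) becomes $2\Gamma m$. These changes affect only constants. The one other use of $\gamma_{ij}\in\{0,1\}$ in this section was to identify the level in Lemma 4, which is unnecessary for a single sweep. Q.E.D.
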